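# On the Posterior over Policies in Control as Inference: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—One can treat a policy as a Bayesian unknown: choose a prior, observe $n$ successful episodes, and form the posterior. In a convergence proof, Rawlik, Toussaint and Vijayakumar identify this posterior with their posterior policy iteration. The two differ, and we ask when the true posterior can be computed. We give a complete answer for tabular problems and priors that weight each state by a power of its visiting probability. Either the posterior is always log-concave in the occupancy measure and can be sampled in polynomial time, or it is NP-hard to tell which extreme its first control takes. Every non-degenerate prior that is i.i.d. across states is hard, already with three time steps, and Jeffreys' prior is hard too. We then show that the KL iteration of the same authors, with suitable noise, samples the smooth tractable posteriors in the small step limit, with relaxation time at most the horizon. If its soft-max backup is replaced by an average, the relaxation time can be exponential in the number of states.**

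## I. Introduction

Inference formulations of stochastic optimal control condition a model of the system on the success of the task. Usually the unknown is a trajectory, and in a tabular problem its posterior is found by message passing. A second line of work takes the unknown to be the policy [8, 22, 23, 25]. It relies on Monte Carlo or variational approximations, which to our knowledge have no general running time guarantees.

The two views meet in the work of Rawlik, Toussaint and Vijayakumar [19]. Their *posterior policy iteration* (PPI) repeatedly replaces the policy by the conditional law of the control in a successful episode. To prove convergence, they rewrite $n$ steps of PPI as the posterior over deterministic policies after $n$ successes [19, Supplementary Material, Theorem 9]. If this were exact, inference over policies would be as easy as inference over trajectories.

It is not exact, which leaves a basic question: *for which priors can the posterior over policies be computed?* The problem is fully observed and an optimal policy can be found by dynamic programming, so one might expect no obstacle. We prove that the problem is NP-hard for the standard priors, and determine exactly which priors in a natural larger family are tractable.

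Finally, we return to the two iterations of [19]. PPI is not Bayesian, but its value does converge to the optimum, and we give a rate. The KL iteration, which was introduced as an optimiser, turns out to be a sampler once noise is added. Its soft-max backup supplies exactly the smallest reweighting of the prior that removes the hardness.

## II. Preliminaries

### A. Control Model

Let $\mathbb X$ be a finite set of states, with start $x_0$, and let $\mathbb U=\{1,\dots,m\}$, $m\ge2$, be the controls. Under control $u$ in state $x$, the system moves to $y$ with probability $P(y|x,u)$ and stops with success with probability $r(x,u)$. Otherwise it stops with failure. The transition graph is acyclic, and an episode contains at most $T$ decisions. Every state is reachable, success is possible, and in complexity statements the data are rational.

The finite horizon model of [19] is the special case in which time is part of the state and each step avoids failure with probability $\exp\{-\eta\mathcal C_t(x,u)\}$.

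A policy $\pi$ assigns a distribution $\pi_x=\pi(\cdot|x)$ to each state. Let $d(x)$ be the probability of reaching $x$, and let $\mu_x=d(x)\pi_x$ be the *occupancy measure*. For $v\in\mathbb R^m$, write $\sigma(v)=\sum_u v_u$. The occupancy measures form the polytope [15] of non-negative solutions of

$$\sigma(\mu_y)=1_{\{y=x_0\}}+\sum_{x,u}\mu(x,u)P(y|x,u). \tag{1}$$

The success probability $Z(\pi)=r\cdot\mu$ is linear on this polytope. We denote its maximum by $Z^*$.

### B. Posteriors over Policies

After $n$ successful episodes, a prior $P^0$ becomes

$$P^n(\mathrm d\pi)\propto Z(\pi)^nP^0(\mathrm d\pi). \tag{2}$$

For deterministic policies this is equation (88) of [19]. We consider the priors

$$P^0(\mathrm d\pi)\propto\prod_{x\in\mathbb X}d(x)^\kappa\,\nu(\mathrm d\pi_x). \tag{3}$$

Here $\kappa\ge0$, $0^0=1$, and $\nu$ is any probability measure on the simplex that gives each control positive mean probability. The right side has positive mass in every instance used below. With a power as the weight, the prior within a subproblem does not depend on the probability of entering it.

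The case $\kappa=0$ gives all priors that are i.i.d. across states. If $\nu$ is uniform on the vertices, this is the uniform prior on deterministic policies. The Fisher metric of the episode distribution is $\sum_xd(x)\sum_u\dot\pi(u|x)^2/\pi(u|x)$. Hence Jeffreys' prior is (3) with $\kappa=(m-1)/2$ and $\nu$ the symmetric Dirichlet law of parameter $1/2$.

### C. General Dichotomy

Let $M$ be the image of $t^\kappa\,\mathrm dt\,\nu(\mathrm dp)$, $t>0$, under the map $(t,p)\mapsto tp\in\mathbb R^m$. It is *log-concave* if

$$M(\lambda A+(1-\lambda)B)\ge M(A)^\lambda M(B)^{1-\lambda}$$

for all compact $A,B$ and all $\lambda\in(0,1)$. This property of a single state decides the complexity of inference.

**Theorem 1.** *Fix $m$, $\kappa$ and $\nu$.*

*(a) If $M$ is log-concave, then the law of $\mu$ under $P^n$ is log-concave for every problem and every $n$. Given an oracle for the density of $\nu$ on its affine hull, $P^n$ can be sampled within total variation $\varepsilon$ using a number of oracle calls and arithmetic operations polynomial in the problem size, $n$ and $1/\varepsilon$.*

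*(b) Otherwise, some control, say control 1, has non-constant probability under $\nu$. Let $p_-<p_+$ be the ends of the support of that probability. For every $0<\varepsilon<(p_+-p_-)/2$, it is NP-hard to distinguish between*

$$P^n\big(\pi(1|x_0)\ge p_+-\varepsilon\big)\ge1-\varepsilon\quad\text{and}\quad P^n\big(\pi(1|x_0)\le p_-+\varepsilon\big)\ge1-\varepsilon,$$

*even when $T\le4$ and $n=O(|\mathbb X|)$.*

*Both parts also hold with $e^{nZ}$ in place of $Z^n$.*

*Proof:* Supplementary Material, 1.1 and 1.2. ∎

In case (b), therefore, there is no polynomial time approximate sampler unless NP = RP.

**Corollary 2.**

1. *Every i.i.d. prior other than a point mass is hard. This holds already in the model of [19], with three decisions and only terminal costs.*
2. *If $\nu$ is symmetric Dirichlet with parameter $\alpha$, then case (a) holds exactly when*
$$\alpha\ge1\quad\text{and}\quad\kappa\ge(m-1)\alpha. \tag{4}$$
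*In particular, Jeffreys' prior is hard.*
3. *If $\nu$ has full support, then case (a) requires $\kappa\ge m-1$. At $\kappa=m-1$ it holds for exactly one prior, the uniform distribution on the occupancy polytope.*

*Proof:* Supplementary Material, 1.3. ∎

We call this last prior the *flat* prior.

The intuition behind (4) is an Occam effect. At a frequently visited state the policy must be nearly right, and integrating it out costs a factor of order $(nd(x))^{-(m-1)\alpha}$. The posterior thus favours routing the episodes through few states, which is a covering problem. The weight $d(x)^\kappa$ cancels this preference at the threshold.

The tractable posterior still solves the control problem.

**Proposition 3.** *Under the flat prior,*

$$\mathbb E_{P^n}Z\ \ge\ \frac{n+1}{n+1+(m-1)|\mathbb X|}\,Z^*.$$

*Proof:* Supplementary Material, 1.3. ∎

## III. Iterative Methods

### A. Posterior Policy Iteration

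Let $\beta^n(x)$ and $\beta^n(x,u)$ be the probabilities of success from $x$ and from $(x,u)$ under $\pi^n$. PPI is the update

$$\pi^{n+1}(u|x)=\pi^n(u|x)\,\beta^n(x,u)/\beta^n(x). \tag{5}$$

To see that it differs from (2), let the start lead uniformly to one of $N$ states. In each of these, control 1 succeeds surely and control 2 succeeds with probability $1/2$. From the uniform policy, (5) gives odds $2^n$ in favour of control 1. But changing one control of a deterministic policy changes $Z$ by a factor of at most $1+1/N$. So from the uniform prior on deterministic policies, (2) gives odds of at most $(1+1/N)^n$.

The convergence of the value asserted in [19] is nevertheless correct.

**Proposition 4.** *In the finite horizon model of [19], the iteration (5) started from the uniform policy satisfies*

$$\log Z^*-\log Z(\pi^n)\le\frac{T\log m}{n+1}.$$

*Proof:* Supplementary Material, 1.4. ∎

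### B. KL Minimisation as a Sampler

Let $V$ be a smooth convex function of $\mu>0$ that is bounded below on the polytope. Let $P_V\propto e^{-V}\mathrm d\mu$ be the corresponding law on the polytope. The posterior under the flat prior has $V=-n\log(r\cdot\mu)$. More generally, every posterior in case (a) has this form if $\nu$ has a smooth positive density on the open simplex.

Given a positive policy $\pi$, draw independent variables $\chi(x,u)\sim\mathcal N(0,1/\mu(x,u))$ and centre them:

$$\xi(x,u)=\chi(x,u)-\sum_{u'}\pi(u'|x)\chi(x,u').$$

With cost $\mathcal C=\nabla V(\mu)$ and step $h>0$, compute backwards

$$\begin{aligned}
\Psi(x,u)&=\log\pi(u|x)-h\,\mathcal C(x,u)+\sqrt{2h}\,\xi(x,u)+\sum_yP(y|x,u)\bar\Psi(y),\\
\bar\Psi(x)&=\log\sum_ue^{\Psi(x,u)},\qquad\pi^+(u|x)=e^{\Psi(x,u)-\bar\Psi(x)}.
\end{aligned} \tag{6}$$

This is the exact KL minimisation step of [19, (7)–(9)], applied to a noisy cost.

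**Theorem 5.** *As $h\to0$, the generators $h^{-1}\big(\mathbb Ef(\pi^+)-f(\pi)\big)$ converge to the generator of a diffusion on the positive policies. This diffusion never reaches the boundary and is reversible with respect to $P_V$. Its law $\rho_s$ at time $s$ satisfies*

$$\chi^2(\rho_s\|P_V)\le e^{-2s/T}\,\chi^2(\rho_0\|P_V). \tag{7}$$

*Proof:* Supplementary Material, 1.5. ∎

The rate does not depend on the numbers of states and controls, on the dynamics, or on $n$. It comes from the Poincaré inequality

$$\operatorname{Var}f\le T\,\mathbb E\,\Gamma(f),\qquad\Gamma(f)=\sum_x\frac{\nabla_xf^{\top}S_x\nabla_xf}{d(x)}, \tag{8}$$

where $\nabla_x$ differentiates in $\pi_x$ and $S_x=\operatorname{diag}\pi_x-\pi_x\pi_x^\top$.

Theorem 5 concerns the limiting diffusion, and we do not bound the discretisation error. The algorithm in Theorem 1(a) does not rely on it.

### C. The Role of the Soft-Max Backup

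In the first line of (6), replace $\bar\Psi(y)$ by the average $\sum_u\pi(u|y)[\Psi(y,u)-\log\pi(u|y)]$. The backward pass becomes policy evaluation, and the update becomes a noisy natural policy gradient step [10]. Without noise, the two updates agree to first order in $h$. With noise, they lie on opposite sides of the dichotomy.

**Proposition 6.** *The limiting generator of the averaged update is symmetric with respect to $e^{-V}\mathrm d\pi$, and has the same $\Gamma$. For $V=-n\log Z$, this law is the posterior under the i.i.d. uniform prior. There are problems with $m=T=2$ and $n\le|\mathbb X|^2$ on which its Poincaré constant is $e^{\Omega(|\mathbb X|)}$.*

*Proof:* Supplementary Material, 1.5 and 1.6. ∎

The difference is the gap in Jensen's inequality. On average, the soft-max turns the noise into an extra reward of $h(m-1)/d(x)$ at state $x$. This is $h$ times the gradient of $\log\prod_xd(x)^{m-1}$, the critical weight in Corollary 2.

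### D. Relation to Earlier Work

*1) Inference over policies:* Hoffman et al. [8] sample policy parameters in proportion to powers of the expected reward. Boltzmann distributions over policies are used by Wingate et al. [25], Trabucco et al. [23] and, recently, Tolpin [22]. These works propose algorithms. We know of no earlier complexity classification of their target distributions in tabular problems.

*2) Hardness:* Approximate inference is hard in general Bayesian networks [7], and policy optimisation is hard under partial observation [24]. Talwar [21] constructs functions that are easy to optimise but hard to sample from. Theorem 1 shows that this separation occurs in fully observed control, and locates its boundary. Amplifying a weight by repeating a gadget is a classical device [9]. The new step is to obtain a gadget from *any* failure of log-concavity.

*3) Geometry and sampling:* The KL iteration is mirror descent for the conditional entropy of the occupancy measure [17], whose Hessian is Kakade's metric [16]. Accordingly, the limit in Theorem 5 is a mirror Langevin diffusion [26]. Chewi et al. [6] deduce convergence of such diffusions from an inequality like (8). We prove (8) for every log-concave target, by the localisation method that gives isoperimetry for the cross-ratio distance [13]. The uniform measure on occupancies has been used for policy aggregation [1], and Proposition 3 adapts the cone argument of Kalai and Vempala [11].

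*4) Expectation maximisation:* Štrupl et al. [20] prove global convergence of reward-weighted regression, which has the form (5). Proposition 4 uses the telescoping argument of Arimoto [2], and is included to close the gap in [19].

## IV. Conclusion

In a tabular control problem, both the trajectory posterior and the optimal policy are easy to compute. The posterior over policies is NP-hard under every non-degenerate i.i.d. prior. Within the family (3), and unless NP = RP, log-concavity in the occupancy measure is necessary as well as sufficient for efficient inference. Among priors of full support, the tractable one with the smallest exponent is uniform on occupancies, and it is the prior that the noisy KL iteration uses implicitly.

---

# Supplementary Material

## 1 Proofs of the Results in the Main Text

We use four published results.

**(R1)** [5] A locally finite measure on $\mathbb R^m$ is log-concave if and only if it has a log-concave density on the affine hull of its support.

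**(R2)** [14] Let a log-concave function on $\mathbb R^D$ be given by an oracle. Suppose it is supported in a ball of radius $R$, and is at least $e^{-B}$ times its supremum on a given ball of radius $\varrho$. Then it can be sampled within total variation $\varepsilon$ in $\operatorname{poly}(D,\log(R/\varrho),B,1/\varepsilon)$ operations.

**(R3)** [3, 18] There are constants $\delta>0$ and $\Delta$ for which the following is NP-hard. Given a graph $H$ with $N$ vertices and degrees at most $\Delta$, and an integer $0\le b\le N$, distinguish $\operatorname{ind}(H)\ge b+\delta N$ from $\operatorname{ind}(H)\le b-\delta N$. Here $\operatorname{ind}$ is the independence number.

**(R4)** [12] Let $f_1,f_2$ be continuous on a convex body, with $\int f_1>0$ and $\int f_2=0$. Then the same two relations hold for integration along some segment in the body, possibly a point, against a log-concave weight.

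### 1.1 The Tractable Case (cf. II-C)

*Proof of Theorem 1(a).* Let $k$ be the dimension of the affine hull of $\operatorname{supp}\nu$, and let $E$ be its linear span, of dimension $k+1$. By (R1), $M$ has a log-concave density $\psi$ on $E$. We take $\psi=0$ outside the relative interior of its support. Since $\log\psi$ lies below an affine function, $\psi$ is bounded on bounded sets.

We have $M(tA)=t^{\kappa+1}M(A)$, so $\psi$ is homogeneous of degree $\kappa-k$. Lebesgue measure on $E$ is proportional to $t^k\mathrm dt\,\mathrm dp$, so $\nu$ has density proportional to $\psi(p)$. The density of the prior in policy coordinates is therefore proportional to

$$\prod_xd(x)^\kappa\psi(\pi_x)=\prod_xd(x)^k\psi(\mu_x).$$

Choose $k$ linear functionals that, together with $\sigma$, form coordinates on $E$. By acyclicity, their values on the vectors $\mu_x$ are affine coordinates on the solutions of (1) in $E^{\mathbb X}$. In a topological order, $d(x)$ depends only on the policy at earlier states. Hence the map $\pi\mapsto\mu$ is block triangular, with Jacobian $\prod_xd(x)^k$.

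The map is injective where the density is positive, because there every control has positive probability and so every $d(x)>0$. It follows that

$$P^n(\mathrm d\mu)\propto(r\cdot\mu)^n\prod_x\psi(\mu_x)\,\mathrm d\mu, \tag{9}$$

which is log-concave.

To apply (R2), fix $p^\circ$ in the relative interior of $\operatorname{supp}\nu$, and take the policy equal to $p^\circ$ at every state. Under this policy, $Z$ and all $d(x)$ are at least $2^{-\operatorname{poly}(\text{size})}$. So on a ball of radius $2^{-\operatorname{poly}(\text{size})}$ about its occupancy measure, the function in (9) is at least $2^{-\operatorname{poly}(\text{size},n)}$. This function is supported in the unit cube and is at most $2^{O(|\mathbb X|)}$. Thus (R2) applies. The argument for $e^{nZ}$ is the same. ∎

### 1.2 The Hard Case (cf. II-C)

A *gadget* consists of:

- a finite acyclic system with rational transition probabilities;
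- a payoff $e(x,u)\in\{0,1\}$ that vanishes except at states without successors;
- rational vectors $a>0$ and $a'$, indexed by its states.

For $y$ near $0$, compute $d$ and $\mu$ in the gadget from (1), with the inflow $a+ya'$ in place of the indicator of $x_0$. Define

$$g(y)=\log\int\exp\{e\cdot\mu\}\prod_xd(x)^\kappa\,\nu(\mathrm d\pi_x). \tag{10}$$

This function is smooth near $0$, since $d\ge a+ya'>0$.

*Proof of Theorem 1(b).* If $\nu$ were a point mass, $M$ would have the log-concave density $t^\kappa$ on a ray. So a control with non-constant probability exists.

By Lemma 7 below, there is a gadget with $g''(0)>0$. Fix a rational $c>0$ such that $a/2\pm ca'\ge0$ and $g''>0$ on $[-c,c]$. Put $w=p_+-p_-$ and

$$G(t)=g(cwt)+g(-cwt)-2g(0),\qquad\gamma=G(1).$$

Then $G$ is even and convex on $[-1,1]$, with $G(0)=0$ and $\gamma>0$. Fix a rational $\lambda>0$ with

$$|\lambda w-\gamma|\,(\Delta+1)\le\delta\gamma/4. \tag{11}$$

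*Step 1: the problem.* Take an instance $(H,b)$ of (R3) on the vertices $1,\dots,N$. We may assume $e^{-N}\le\varepsilon$. Form $H^+$ by joining a new vertex $0$ to all the others. Set $\ell_0=N-b$, and $\ell_i=\deg_H(i)$ for $i\ge1$. Then $\sum_i\ell_i\le(\Delta+1)N$.

Let $K$ and $C$ be integer constants, to be chosen in that order, and put $n=CN$.

Create one state for each vertex of $H^+$, with $x_0=0$. Under every control, state $0$ moves to each state $i\ge1$ with probability $1/(2N)$. Thus $d(0)=1$ and $d(i)=1/(2N)$ under every policy. Write $p_i=\pi(1|i)$.

For each ordered pair $(i,j)$ of neighbours in $H^+$, create $K$ copies of the gadget. Under control $u$, the vectors of transition probabilities into such a copy from $i$ and from $j$ are, respectively,

$$\frac{a/2+ca'1_{\{u=1\}}}{n\,d(i)}\qquad\text{and}\qquad\frac{a/2-ca'1_{\{u=1\}}}{n\,d(j)}.$$

The copy therefore receives the inflow $[a+c(p_i-p_j)a']/n$.

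At every state, the episode stops with the remaining probability. Let $r(x,u)$ be half of the stopping probability, with two adjustments:

- inside the gadgets, add $e(x,u)/2$;
- at the pair $(i,1)$, subtract $K\lambda\ell_i/(2nd(i))$.

At each vertex state, both the total probability of entering a gadget and the subtracted amount are $O(K/C)$. For large $C$, the problem is therefore well defined, and every stop is a success with conditional probability at least $1/4$. There are $\Theta(N)$ states. The gadgets of Lemma 7 have at most two levels, so $T\le4$.

*Step 2: the posterior.* By construction,

$$Z=\tfrac12(1+Y/n),\qquad Y=\sum_{\text{copies}}e\cdot(n\mu)-K\lambda\sum_i\ell_ip_i.$$

Here $|Y|\le C_1N$, with $C_1$ independent of $C$. If $C\ge\max(2C_1,C_1^2)$, then

$$Y-N\le n\log(1+Y/n)\le Y. \tag{12}$$

First consider the law $\tilde P\propto e^YP^0$. Given the policy at the vertex states, the integrals over the copies factorise. Each is given by (10), up to a constant factor. Put $z_i=(p_i-p_-)/w\in[0,1]$. Relative to the product measure induced by $\nu$, the law of $z$ under $\tilde P$ has density proportional to $e^{K\Phi(z)}$, where

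$$\Phi(z)=\sum_{\{i,j\}\in H^+}G(z_i-z_j)-\lambda w\sum_i\ell_iz_i.$$

*Step 3: the maximum of $\Phi$.* The function $\Phi$ is convex. At the vertices of the cube, $G(z_i-z_j)=\gamma(z_i+z_j-2z_iz_j)$. So by (11), at these vertices $\Phi$ is within $\delta\gamma N/4$ of $\gamma F$, where

$$F(z)=bz_0+\sum_{i\ge1}z_i-2\sum_{\{i,j\}\in H^+}z_iz_j.$$

Over vertices with $z_0=1$, the maximum of $F$ is $b$. Over vertices with $z_0=0$ it is $\operatorname{ind}(H)$, since removing a selected vertex that has a selected neighbour increases $F$.

Let $\varphi(z_0)$ be the maximum of $\Phi$ over the other coordinates. It is convex, and $\varphi(0)$ and $\varphi(1)$ are attained at vertices. Hence

$$|\varphi(1)-\varphi(0)|\ge\delta\gamma N/2,$$

and the difference has the sign of $b-\operatorname{ind}(H)$. Let $z^*$ be a vertex that maximises $\Phi$. Then $z_0^*$ determines the answer to the instance. By convexity of $\varphi$,

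$$|z_0-z_0^*|>\varepsilon\quad\Longrightarrow\quad\Phi(z)\le\Phi(z^*)-\varepsilon\delta\gamma N/2.$$

*Step 4: concentration.* The function $\Phi$ is $O(N)$-Lipschitz in the supremum norm. So $\Phi\ge\Phi(z^*)-\varepsilon\delta\gamma N/4$ on a neighbourhood of $z^*$ of constant radius in this norm. Since $p_\pm$ lie in the support, this neighbourhood has product measure at least $\theta^{N+1}$, with $\theta>0$ independent of $N$ and $K$. For a large constant $K$,

$$\tilde P(|z_0-z_0^*|>\varepsilon)\le\theta^{-(N+1)}e^{-K\varepsilon\delta\gamma N/4}\le e^{-2N}.$$

By (12), the same event has $P^n$-probability at most $e^{-N}\le\varepsilon$. The two cases of (R3) therefore give the two alternatives of the theorem.

All constants depend only on $(m,\kappa,\nu,\varepsilon)$, so the reduction takes polynomial time. Finally, $\tilde P\propto e^{2nZ}P^0$, which proves the exponential version. ∎

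### 1.3 Consequences (cf. II-C)

*Proof of Corollary 2.* In case (a), $\psi$ is bounded near $0$ and homogeneous of degree $\kappa-k$. This forces $\kappa\ge k$.

(1) If $\kappa=0$, case (a) requires $k=0$, that is, a point mass. For every other $\nu$, the gadget of Lemma 7 has one state, so $T=3$. States at which all controls act alike do not affect the posterior at the other states under an i.i.d. prior. Insert such states so that every episode passes through three layers and its outcome is drawn in the last. The terminal success probabilities lie in $[1/4,1]$, so they have the form $e^{-\eta\mathcal C}$ with finite $\mathcal C\ge0$.

(2) Here $\psi(v)\propto\sigma(v)^{-q}\prod_uv_u^{\alpha-1}$, with $q=m\alpha-1-\kappa$. Log-concavity means that

$$(\alpha-1)\sum_u\zeta_u^2/v_u^2\ \ge\ q\,\sigma(\zeta)^2/\sigma(v)^2\qquad\text{for all }v>0\text{ and all }\zeta.$$

Directions with $\sigma(\zeta)=0$ force $\alpha\ge1$. By Cauchy–Schwarz, the maximum over $\zeta$ of $\sigma(\zeta)^2/\sum_u(\zeta_u/v_u)^2$ is $\sum_uv_u^2$. The supremum of $\sum_uv_u^2/\sigma(v)^2$ is $1$. So the remaining condition is $q\le\alpha-1$, which gives (4).

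(3) Now $k=m-1$, so $\kappa\ge m-1$. At equality, $\psi$ is constant on rays. For $v,v'>0$ and small $t>0$, log-concavity gives

$$\psi(v)^2\ge\psi(tv')\psi(2v-tv')=\psi(v')\psi(2v-tv').$$

Letting $t\to0$ gives $\psi(v)\ge\psi(v')$, so $\psi$ is constant. Conversely, a constant $\psi$ is log-concave. By (9), it gives the uniform law on the polytope. ∎

*Proof of Proposition 3.* The polytope has dimension $D=(m-1)|\mathbb X|$. Use polar coordinates about an optimal vertex, and condition on the ray. If $Z$ is constant on the ray, there is no loss. Otherwise $y=1-Z/Z^*$ has density proportional to $y^{D-1}(1-y)^n$ on an initial subinterval of $[0,1]$. Its mean is at most that of the full Beta law, which is $D/(D+n+1)$. ∎

### 1.4 Convergence of PPI (cf. III-A)

*Proof of Proposition 4.* By Jensen's inequality, $\sum_u\pi^{n+1}(u|x)\beta^n(x,u)\ge\beta^n(x)$. Backward induction then shows that $Z(\pi^n)$ is non-decreasing.

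Let $\pi^*$ be a deterministic optimal policy, and let $p^*$ be the law of its episodes conditioned on success. Put

$$A_n=-\mathbb E_{p^*}\sum_t\log\pi^n(u_t|x_t).$$

Then $A_n\ge0$ and $A_0\le T\log m$.

Let $\tilde q$ be the law of the episodes of $\pi^*$ under the transitions $P(y|x,u)\beta^n(y)/\beta^n(x,u)$, with success probabilities $r(x,u)/\beta^n(x,u)$. These sum to one at each pair. Since $\beta^n(x_0)=Z(\pi^n)$,

$$\frac{p^*}{\tilde q}=\frac{Z(\pi^n)}{Z^*}\prod_t\frac{\beta^n(x_t,u_t)}{\beta^n(x_t)}.$$

By (5), the inequality $\mathrm{KL}(p^*\|\tilde q)\ge0$ reads $\log(Z^*/Z(\pi^n))\le A_n-A_{n+1}$. Summing over the iterations $0,\dots,n$ and using monotonicity gives the claim. ∎

### 1.5 The Sampler (cf. III-B)

*Proof of Theorem 5.* Put $\vartheta=-h\mathcal C+\sqrt{2h}\,\xi$. The noise is independent across states, and

$$\mathbb E\,\xi(x,u)\xi(x,u')=\frac1{d(x)}\left(\frac{1_{\{u=u'\}}}{\pi(u|x)}-1\right). \tag{13}$$

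For both updates, $\pi^+$ and $\log\pi^+$ have bounded derivatives in $\vartheta$ of every positive order. The expansions below therefore have expected remainder $O(h^{3/2})$.

*Step 1: the averaged update.* Let $Q$ be the state–action cost-to-go of $\mathcal C$ under $\pi$. By the policy gradient formula, $\nabla_xV=d(x)Q_x$ along the simplex. The noise is centred, so it drops out of the averaged backup, and

$$\pi_x^+\propto\pi_x\exp\{\sqrt{2h}\,\xi_x-hQ_x\}.$$

Expand to second order and use (13). To leading order, the increment of $\pi_x$ has

$$\text{mean }\ \frac h{d(x)}\big(\mathbf 1-m\pi_x-S_x\nabla_xV\big),\qquad\text{covariance }\ \frac{2h}{d(x)}S_x.$$

In the coordinates $\pi(1|x),\dots,\pi(m-1|x)$, the divergence of $S_x$ is $\mathbf 1-m\pi_x$. So the limiting generator is

$$L_Vf=\sum_x\frac{e^{V}}{d(x)}\operatorname{div}_x\big(e^{-V}S_x\nabla_xf\big). \tag{14}$$

By acyclicity, $d(x)$ does not depend on $\pi_x$. Integration by parts then shows that $L_V$ is symmetric for $e^{-V}\mathrm d\pi$, with Dirichlet form $\mathbb E\,\Gamma(f)$. This step does not use convexity of $V$.

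*Step 2: the soft-max update.* For (6), backward induction shows that $\bar\Psi$ has no term of order $\sqrt h$, and that

$$\bar\Psi(x)=\sum_u\pi(u|x)\Big[-h\mathcal C(x,u)+h\,\xi(x,u)^2+\sum_yP(y|x,u)\bar\Psi(y)\Big]+O(h^{3/2}). \tag{15}$$

This is the averaged backup with an extra state reward $h\sum_u\pi(u|x)\xi(x,u)^2$. The extra reward is of order $h$, so only its mean enters the generator. By (13), that mean is $h(m-1)/d(x)$.

The generator is therefore $L=L_{\tilde V}$, with $\tilde V=V-(m-1)\sum_x\log d(x)$. By the Jacobian computed in 1.1,

$$e^{-\tilde V}\mathrm d\pi\propto e^{-V}\mathrm d\mu.$$

*Step 3: the boundary.* Let $\hat\mu$ be the occupancy measure of the uniform policy, and put $\Lambda(\pi)=-\hat\mu\cdot\log\pi$. This function is non-negative and tends to infinity at the boundary. Telescoping with (1), as in [19, Lemma 3], gives

$$\Lambda(\pi^+)-\Lambda(\pi)=-\hat\mu\cdot\vartheta+\bar\Psi(x_0).$$

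By (15) and convexity,

$$L\Lambda=\nabla V(\mu)\cdot(\hat\mu-\mu)+(m-1)|\mathbb X|\le V(\hat\mu)-V(\mu)+(m-1)|\mathbb X|.$$

The right side is bounded above. Dynkin's formula, stopped on leaving $\{\Lambda<R\}$, shows that the probability of leaving this set by a fixed time is $O(1/R)$. So the diffusion never reaches the boundary. Its generator is smooth, elliptic and symmetric for $P_V$, and hence the diffusion is reversible for $P_V$.

*Step 4: the Poincaré inequality.* Consider a segment $\mu=(1-s)\mu^0+s\mu^1$ in the interior of the polytope, and let dots denote derivatives in $s$. For $A,B>0$,

$$\big(sA+(1-s)B\big)\big((1-s)A+sB\big)-s(1-s)(B-A)^2=AB\ge0.$$

Apply this to each coordinate. An occupancy measure has total mass at most $T$, so

$$\sum_xd(x)\sum_u\frac{\dot\pi(u|x)^2}{\pi(u|x)}=\sum_{x,u}\frac{\dot\mu(x,u)^2}{\mu(x,u)}-\sum_x\frac{\dot d(x)^2}{d(x)}\le\frac T{s(1-s)}.$$

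By Cauchy–Schwarz, $\dot f^2$ is at most $\Gamma(f)$ times the left side. Hence

$$s(1-s)\dot f^2\le T\,\Gamma(f). \tag{16}$$

Restrict $P_V$ to a convex body in the interior of the polytope. Suppose that (8) fails there for a smooth $f$ of mean zero. Apply (R4) to

$$f_1=\big(f^2-T\Gamma(f)\big)e^{-V},\qquad f_2=fe^{-V}.$$

We obtain a log-concave law on a segment under which $f$ has mean zero and $\mathbb Ef^2>T\,\mathbb E\Gamma(f)$. The segment cannot be a point. So Lemma 8 and (16) give a contradiction.

Exhausting the interior by convex bodies proves (8) for all bounded smooth $f$. For a reversible diffusion, (8) implies (7) [4, Chapter 4]. ∎

### 1.6 The Averaged Backup (cf. III-C)

*Proof of Proposition 6.* Symmetry was proved in Step 1 above.

For the example, take two groups of $K\ge6$ states without successors, and put $n=K^2$. Under control 1, the start moves to each state of the first group with probability $2/n$, and to each state of the second with probability $1/n$. Control 2 exchanges the groups. With the remaining probability the episode stops. Every stop is a success with probability $1/2$, except that control 1 at a group state succeeds surely.

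Then $Z=\frac12(1+Y/n)$ with $0\le Y\le3K$, so $(2Z)^n$ is within a factor $e^9$ of $e^Y$. The posterior of $p=\pi(1|x_0)$ is symmetric about $1/2$. Up to normalisation and bounded factors, its density is

$$\exp\{K[g(p)+g(1-p)]\},\qquad g(y)=\log\int_0^1e^{(1+y)q}\,\mathrm dq.$$

Since $g$ is strictly convex, the interval $[1/4,3/4]$ has mass $e^{-\Omega(K)}$. Take a fixed smooth function $f(p)$, odd about $1/2$ and equal to $\pm1$ outside this interval. Then $\operatorname{Var}f=1-o(1)$, while $\mathbb E\,\Gamma(f)=e^{-\Omega(K)}$. ∎

## 2 Auxiliary Lemmas

**Lemma 7.** *If $M$ is not log-concave, there is a gadget with at most two levels and $g''(0)>0$. If $\kappa=0$, one state suffices.*

*Proof.* For $\kappa=0$, take one state with inflow $1+y$ and payoff $1_{\{u=1\}}$. Then $g(y)=\log\int e^{(1+y)p_1}\nu(\mathrm dp)$. So $g''(0)$ is the variance of a non-constant variable under a tilted law, and is positive.

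Now let $\kappa>0$. On the open convex set $O=\{v\in\mathbb R^m:\sigma(v)>0,\ \max_uv_u<1\}$, define for integers $J\ge1$

$$\psi_J(v)=\sigma(v)^\kappa\int\prod_u\big(1+\sigma(v)p_u-v_u\big)^{\kappa J}\,\nu(\mathrm dp).$$

These functions are smooth and positive. We show first that one of them is not log-concave.

Let $f$ be continuous with compact support in $O$. The substitution $v=tp-\zeta$, with $t=\sigma(v)$, gives

$$\int f\psi_J\,\mathrm dv\ \propto\ \int\nu(\mathrm dp)\int_0^\infty t^\kappa\,\mathrm dt\int_\Xi f(tp-\zeta)\prod_u(1+\zeta_u)^{\kappa J}\,\mathrm d\zeta,$$

where $\Xi=\{\zeta:\sigma(\zeta)=0,\ \min_u\zeta_u>-1\}$ is bounded. By the AM–GM inequality, $\prod_u(1+\zeta_u)$ has its unique maximum on the closure of $\Xi$ at $0$. After normalisation, its powers are therefore an approximate identity. Hence suitable multiples $M_J$ of $\psi_J\,\mathrm dv$ converge vaguely to $M$ on $O$.

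Suppose that every $\psi_J$ is log-concave. Then so is every $M_J$, by (R1). Let $A,B\subset O$ be compact, and let a superscript $\epsilon$ denote the closed $\epsilon$-neighbourhood. For small $\epsilon$,

$$M\big((\lambda A+(1-\lambda)B)^\epsilon\big)\ge\limsup_JM_J(A^\epsilon)^\lambda M_J(B^\epsilon)^{1-\lambda}\ge M(A)^\lambda M(B)^{1-\lambda}.$$

Letting $\epsilon\to0$ shows that $M$ is log-concave on $O$. Now $M$ is homogeneous and is carried by the non-negative orthant without the origin. Every compact subset of that set can be scaled into $O$. So $M$ is log-concave, contrary to the assumption.

Thus some $\log\psi_J$ has a positive second derivative at a point $v\in O$ in a direction $v'$. By continuity, we may take $v$ and $v'$ rational.

Build a gadget with zero payoff from one head state and $m$ groups of $J$ leaves. Control $u$ at the head leads to a uniformly chosen leaf of group $u$. With $v(y)=v+yv'$, give the head the inflow $\sigma(v(y))$, and give each leaf of group $u$ the inflow $(1-v_u(y))/J$. All inflows are positive at $y=0$.

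If the head plays $p$, each leaf of group $u$ has

$$d=\big(1+\sigma(v(y))p_u-v_u(y)\big)/J.$$

Hence $g(y)=\log\psi_J(v(y))+\text{const}$, and $g''(0)>0$. ∎

**Lemma 8.** *For a log-concave probability density $\rho$ on $[0,1]$ and a smooth function $f$,*

$$\operatorname{Var}_\rho f\le\int_0^1s(1-s)f'(s)^2\rho(s)\,\mathrm ds.$$

*Proof.* By Cauchy–Schwarz,

$$\operatorname{Var}_\rho f=\iint_{x<y}\big(f(y)-f(x)\big)^2\rho(x)\rho(y)\,\mathrm dx\,\mathrm dy\le\int_0^1f'(s)^2I(s)\,\mathrm ds,$$

where

$$I(s)=\int_0^s\!\!\int_0^{1-s}(a+b)\,\rho(s-a)\rho(s+b)\,\mathrm db\,\mathrm da.$$

Log-concavity gives $\rho(s-a)\rho(s+b)\le\rho(s)\rho(s+b-a)$. Integrate first along a line on which $b-a$ is constant. On such a line $(a+b)\,\mathrm da=\mathrm d(ab)$, and $0\le ab\le s(1-s)$ throughout the rectangle. The remaining integral of $\rho(s+b-a)$ is at most one. Therefore $I(s)\le s(1-s)\rho(s)$. ∎
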